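\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\{#1\}}

\title{Near-Quadratic Lower Bounds for the CONGEST Model\\ without Bit-Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Censor-Hillel, Khoury and Paz that finding a minimum vertex cover, a maximum independent set or an optimal coloring takes $\Omega(n^2/\log^2 n)$ rounds in the CONGEST model. Like the original, it applies to randomized algorithms on unweighted networks of constant diameter, and its only external ingredient is the communication lower bound for Set Disjointness.

For vertex cover and independent set, the two players are joined by a plain matching, and their inputs are families of subsets of this matching. The bit-gadget and its analysis are no longer needed, and correctness is a one-paragraph lemma. The bound for coloring follows from the same lemma.
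\end{abstract}

\section{Introduction}

In the CONGEST model, the $n$ nodes of a connected network work in synchronous rounds, and an edge carries $O(\log n)$ bits in each direction per round. Any graph problem can be solved in $O(n^2)$ rounds by collecting all the edges at one node. Censor-Hillel, Khoury and Paz~\cite{CKP17} showed that for some classical problems little better is possible. Their main theorem is that an exact minimum vertex cover, or equivalently a maximum independent set, takes $\Omega(n^2/\log^2 n)$ rounds. With a second construction they obtained the same bound for coloring a graph with $\chi$ colors, where $\chi$ is its chromatic number.

The simplest earlier proofs that we know of are the original ones, which also appear in the journal version~\cite{ACKP21}. They are built around the \emph{bit-gadget} of~\cite{ACK16}, which checks across a small cut that two indices are equal. The point of this paper is that \textbf{a matching can replace the bit-gadget}, once the universe of the Set Disjointness instance is chosen suitably.

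We prove the $\Omega(n^2/\log^2 n)$ bound for vertex cover and independent set in Section~\ref{sec:mvc}. It covers both the search and the decision problems, for algorithms that succeed with probability $2/3$, on unweighted networks of diameter at most $6$. In Section~\ref{sec:coloring} we deduce the same bound for $3$-coloring, for $\chi$-coloring and for computing $\chi$. This also recovers the bound of~\cite{CKP17} for deciding $c$-colorability in the range $3\le c\le n/3$. We do not revisit their results on problems in P and on shortest paths.

Finally, our cut is the smallest possible, up to an additive $O(\log\log n)$, among fixed-cut reductions from Set Disjointness to the size of a maximum independent set (Section~\ref{sec:cut}). The lower bounds do not depend on this observation.

\subsection{The Challenge}

A reduction must embed a Set Disjointness instance on $K=\Theta(n^2)$ elements in a graph with only $O(\log n)$ edges between Alice's side and Bob's side. In~\cite{CKP17}, each player has two cliques of size $k=\sqrt K$ and writes the input as the missing edges between them. An optimal solution then singles out a pair of indices on each side. We keep this part of the construction.

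The difficulty is to make the two sides single out the same pair. For this purpose,~\cite{CKP17} writes the indices in binary, gives each clique a true node and a false node for every bit, and links these nodes in $2\log k$ cycles of length four. The analysis consists of a counting claim, a claim that the indices agree, and a lemma with two separately proved directions. For coloring, two further claims are proved from scratch, followed by an explicit coloring of each class of nodes.

We do not compare indices. Suppose that an independent set must contain an endpoint of every edge of a matching across the cut, and that each player's choice rules out that player's endpoints of some of the edges. The two choices are compatible exactly when these two sets of edges are disjoint. If each set consists of half of the edges, then disjoint sets are complementary, so each choice determines the other. We therefore take such sets as the elements of the universe. Each one is written as a union of two pieces, so that $2k$ nodes describe $k^2$ sets.

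\subsection{Additional Related Work}

\noindent\textbf{Sources of the ideas:}
The closest precedent is due to Fischer, Gonen and Oshman~\cite{FGO17}, who replaced binary representations by subsets of equal size in a lower bound for subgraph detection. There, agreement between the two sides is enforced by the subgraph to be detected. Bringmann and Krinninger~\cite{BK18} streamlined the bit-gadget lower bound for the diameter by passing through the problem of finding two orthogonal vectors, with one cut edge per coordinate. Jansen and Wulms~\cite{JW16} used independent sets to realize monotone functions on the boundary of a graph. Our graph also has the shape of the textbook reduction from satisfiability to vertex cover~\cite{GJ79}, with an edge per variable and a clique per clause. Our contribution is the short proof that results from combining these ideas.

For coloring, the palette cliques and the use of one color to mark selected nodes come from~\cite{CKP17}, which builds on G\"o\"os and Suomela~\cite{GS16}. Claim~\ref{claim:cycle} is a standard fact on list coloring of cycles~\cite{ERT79}.

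\medskip
\noindent\textbf{Later developments:}
Near-quadratic bounds are now known for dominating set, Hamiltonian path and other problems~\cite{BCDELP19}. Gadgets based on error-correcting codes give such bounds for approximating the maximum independent set, with larger logarithmic losses~\cite{BCDELP19,EGK20}, and a stretched bit-gadget gives bounds on message complexity~\cite{DPPPR24}. For vertex cover, exactness matters: a $(1+\varepsilon)$-approximation can be found in $O(n\log n/\varepsilon)$ rounds~\cite{C26}.

\section{Preliminaries}

Nodes know $n$ and have distinct $O(\log n)$-bit identifiers. In a search problem each node outputs its own part of the solution, and otherwise each node outputs the answer. Throughout, an \emph{algorithm} may be randomized, runs for $r=r(n)\ge1$ rounds, and must succeed with probability at least $2/3$ on every legal input. We write $\alpha(G)$ for the size of a maximum independent set of $G$. Logarithms are in base $2$.

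\subsection{Communication Complexity}

In \emph{Set Disjointness}, Alice holds a subset $x$ and Bob holds a subset $y$ of a known universe $\mathcal U$, and they must decide whether $x\cap y=\emptyset$. The following is the only result that we use without proof.

\begin{theorem}[\cite{KS92,Raz92}]\label{thm:disj}
A protocol for Set Disjointness over a universe of size $K$ that is correct with probability at least $2/3$ on every input exchanges $\Omega(K)$ bits in the worst case, even with shared randomness.
\end{theorem}

\subsection{Lower Bound Graphs}

We use the standard simulation argument (see, e.g.,~\cite{CKP17}) in the following form.

\begin{definition}
A \emph{two-party family} over $\mathcal U$ consists of graphs $G_{x,y}$, for $x,y\subseteq\mathcal U$, on a common node set $V_A\mathbin{\dot\cup}V_B$. The edges inside $V_A$ depend only on $x$, the edges inside $V_B$ depend only on $y$, and the edges between the two sides form a fixed nonempty set $C$, called the \emph{cut}.
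\end{definition}

\begin{lemma}\label{lem:sim}
Consider a two-party family of $n$-node graphs with $|\mathcal U|=K$, and an $r$-round algorithm. Suppose that, given the algorithm's outputs on their own sides of $G_{x,y}$, the players can decide whether $x\cap y=\emptyset$ using $O(|C|\log n)$ bits, with overall success probability at least $2/3$. Then $r=\Omega(K/(|C|\log n))$.
\end{lemma}

\begin{proof}
Fix the identifiers in advance. Each player runs the nodes of one side and forwards the messages that they send over $C$. Together with the final exchange, this solves Set Disjointness with $O(r|C|\log n)$ bits. Now apply Theorem~\ref{thm:disj}.
\end{proof}

\section{Near-Quadratic Lower Bounds}

\subsection{Minimum Vertex Cover}\label{sec:mvc}

\begin{theorem}[{\cite[Theorems 2 and 3]{CKP17}}]\label{thm:vc}
Each of the following tasks takes $\Omega(n^2/\log^2 n)$ rounds in the CONGEST model, even on networks of diameter at most $6$: finding a minimum vertex cover, finding a maximum independent set, and deciding whether a vertex cover or an independent set of a given size exists.
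\end{theorem}

Vertex covers are the complements of independent sets, so it suffices to treat independent sets.

\medskip
\noindent\textbf{The fixed graph construction:}
Let $t\ge1$, and let $L$ and $R$ be disjoint sets of $2t$ \emph{points} each. A \emph{left half} is a $t$-element subset of $L$, and a \emph{right half} is a $t$-element subset of $R$. There are $k=\binom{2t}{t}$ halves of each kind.

Each of $V_A$ and $V_B$ has one node for every point and one node for every half. On each side, the left halves form a clique, the right halves form a clique, and every half is joined to the points that it contains. The cut is the matching of $4t$ edges that joins the two copies of each point (Figure~\ref{fig}).

\medskip
\noindent\textbf{Adding edges corresponding to the sets $x$ and $y$:}
The universe $\mathcal U$ consists of the $k^2$ unions $S\cup T$ of a left half $S$ and a right half $T$. It is closed under taking the complement $\overline U=(L\cup R)\setminus U$. Alice joins her copies of $S$ and $T$ unless $S\cup T\in x$. Bob joins his copies unless $\overline{S\cup T}\in y$. This defines $G_{x,y}$.

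\begin{figure}[t]
\centering
\begin{tikzpicture}[
  cl/.style={draw,rounded corners,minimum width=2.4cm,minimum height=0.9cm},
  pt/.style={draw,minimum width=0.9cm,minimum height=0.9cm}]
\node[cl] (AL) at (0,1.8) {left halves};
\node[cl] (AR) at (0,0) {right halves};
\node[pt] (LA) at (3,1.8) {$L$};
\node[pt] (RA) at (3,0) {$R$};
\node[pt] (LB) at (6,1.8) {$L$};
\node[pt] (RB) at (6,0) {$R$};
\node[cl] (BL) at (9,1.8) {left halves};
\node[cl] (BR) at (9,0) {right halves};
\draw (AL) -- node[above] {$\ni$} (LA);
\draw (AR) -- node[above] {$\ni$} (RA);
\draw (LB) -- node[above] {$\in$} (BL);
\draw (RB) -- node[above] {$\in$} (BR);
\draw[dashed] (AL) -- node[left] {$x$} (AR);
\draw[dashed] (BL) -- node[right] {$y$} (BR);
\foreach \h in {-0.3,-0.1,0.1,0.3,1.5,1.7,1.9,2.1}
  \draw (3.45,\h) -- (5.55,\h);
\node at (1.5,2.7) {Alice};
\node at (7.5,2.7) {Bob};
\end{tikzpicture}
\caption{\small The graph $G_{x,y}$. Rounded boxes are cliques, square boxes are independent sets of points, and the cut is a matching. Only the dashed connections depend on the inputs.}
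\label{fig}
\end{figure}

We call the four cliques of halves and the $4t$ cut edges \emph{blocks}. The blocks partition the nodes into $4t+4$ cliques. Hence an independent set has size at most $4t+4$, with equality exactly when it has a node in every block.

\begin{lemma}\label{lem:main}
The graph $G_{x,y}$ has an independent set with a node in every block iff $x\cap y\ne\emptyset$.
\end{lemma}

\begin{proof}
Choose a left and a right half on each side, with union $U$ on Alice's side and union $W$ on Bob's side. These four nodes are independent iff $U\in x$ and $\overline W\in y$. They rule out Alice's copy of a point $p$ iff $p\in U$, and Bob's copy iff $p\in W$. Copies of distinct points are never adjacent, so we can add an endpoint of every cut edge iff $U\cap W=\emptyset$. Since $U$ and $W$ each contain $2t$ of the $4t$ points, this means $U=\overline W$. Thus a successful choice exists iff some $U$ lies in both $x$ and $y$.
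\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The graph has $4k+8t\le 8k$ nodes. Given $n>16$, take the largest $t$ with $8k<n$. Increasing $t$ by one multiplies $k$ by a factor between $2$ and $4$, so $k\ge n/32$ and $t\le\log n$.

Bring the number of nodes up to $n$ by adding new nodes to $V_A$, each joined to all other nodes of $V_A$. All nodes are within distance $3$ of any one new node, so the diameter is at most $6$. An independent set that contains a new node has no other node of $V_A$ and at most $4t+2$ nodes of $V_B$. Hence, by Lemma~\ref{lem:main}, the padded graph has an independent set of size $4t+4$ iff $x\cap y\neq\emptyset$.

A decision algorithm gives the players this answer directly. Given a maximum independent set, they obtain the answer by exchanging the sizes of their parts of it. Lemma~\ref{lem:sim}, with $K=k^2$ and $|C|=4t$, gives $r=\Omega(n^2/\log^2 n)$.
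\end{proof}

\subsection{Graph Coloring}\label{sec:coloring}

A $c$-coloring is a proper coloring with colors from $\set{0,\dots,c-1}$.

\begin{theorem}[{cf.~\cite[Theorems 4 and 5]{CKP17}}]\label{thm:col}
Each of the following tasks takes $\Omega(n^2/\log^2 n)$ rounds in the CONGEST model: deciding $3$-colorability, $3$-coloring a $3$-colorable graph, finding a $\chi$-coloring, and computing $\chi$ exactly or within a factor smaller than $4/3$.

For $c\ge3$ and $n\ge 2c+40$, deciding $c$-colorability takes $\Omega((n-2c)^2/(c\log n+\log^2 n))$ rounds. All these bounds hold on networks of diameter at most $6$.
\end{theorem}

In~\cite{CKP17} the second bound is stated with $n-c$ in place of $n-2c$, although that construction also spends about $2c$ nodes on palettes. The two forms agree up to a constant factor for $c\le n/3$. For larger $c$ we claim only the form above.

We first express the condition of Lemma~\ref{lem:main} as a coloring problem in which each node has a list of allowed colors. Color $0$ will mark the independent set.

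\medskip
\noindent\textbf{The graph construction:}
Start from $G_{x,y}$, without the padding. Give \emph{type} $1$ to the left halves and the points of $R$, and type $2$ to the right halves and the points of $L$. All nodes of a block have the same type, and every edge between two blocks joins different types. The graph $H_{x,y}$ is obtained in two steps.
\begin{enumerate}
\item Delete the edges inside the blocks, and give each node of type $i$ the list $\set{0,i}$.
\item For each block $Q$, add an odd cycle of $|Q|$ or $|Q|+1$ new nodes, each with the list $\set{0,1,2}$. Join each cycle node to exactly one node of $Q$, so that every node of $Q$ is used.
\end{enumerate}

\begin{claim}\label{claim:cycle}
An assignment of colors from $\set{0,1,2}$ to a block $Q$ extends properly to its cycle iff it is not constant.
\end{claim}

\begin{proof}
A constant assignment leaves only two colors for an odd cycle. Otherwise, number the nodes $v_1,\dots,v_m$ along the cycle so that the neighbors of $v_1$ and $v_m$ in $Q$ have different colors. Give $v_1$ the color of the neighbor of $v_m$ in $Q$. Then color $v_2,\dots,v_m$ greedily. Each of them, including $v_m$, sees at most two colors when its turn comes.
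\end{proof}

\begin{lemma}\label{lem:col}
The graph $H_{x,y}$ can be properly colored from its lists iff $x\cap y\ne\emptyset$.
\end{lemma}

\begin{proof}
In a proper coloring no block is constant, by Claim~\ref{claim:cycle}, so every block has a node of color $0$. One such node from each block gives an independent set of $G_{x,y}$, since all edges between blocks were kept. Conversely, given an independent set of $G_{x,y}$ with a node in every block, color it $0$ and color every other node of $G_{x,y}$ by its type. Edges between blocks are properly colored. Every block has at least two nodes, exactly one of them colored $0$, so Claim~\ref{claim:cycle} extends the coloring to the cycles. The lemma now follows from Lemma~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Put the cycles of Bob's two blocks of halves in $V_B$, and all other cycles in $V_A$. To enforce the lists, add two \emph{palette} cliques, $a_0,\dots,a_{c-1}$ in $V_A$ and $b_0,\dots,b_{c-1}$ in $V_B$, and join $a_i$ to $b_j$ whenever $i\le2$ and $j\ne i$. Join each node of $H_{x,y}$ to those palette nodes on its own side whose indices are not in its list.

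In a $c$-coloring, rename the colors so that each $a_i$ has color $i$. Bob's palette uses all $c$ colors, and a color $i\le 2$ can appear in it only at $b_i$. So every node of $H_{x,y}$ has a color from its list. Conversely, a coloring from the lists extends by giving color $i$ to $a_i$ and $b_i$. By Lemma~\ref{lem:col}, the graph is $c$-colorable iff $x\cap y\ne\emptyset$.

The cycle of a block $Q$ has at most $3|Q|/2$ nodes, so $H_{x,y}$ has at most $20k$ nodes. Take the largest $t$ with $20k\le n-2c$, so that $k\ge(n-2c)/80$, and attach leaves to $a_0$ in $V_A$ until there are $n$ nodes. Every node is within distance $2$ of a palette node, and any two palette nodes are within distance $2$, so the diameter is at most $6$. The cut has at most two edges per point and $3(c-1)$ palette edges, so $|C|=O(c+\log n)$. Lemma~\ref{lem:sim} gives the bound for deciding $c$-colorability.

For the remaining tasks take $c=3$. An estimate in $[\chi,4\chi/3)$ is smaller than $4$ iff $\chi\le3$, so it decides $3$-colorability. Given an $r$-round algorithm that $3$-colors all $3$-colorable graphs, the players run it for $r$ rounds and test whether the output is a $3$-coloring. For this they exchange the colors at the endpoints of $C$ and one more bit each. The test never passes if $x\cap y=\emptyset$, and passes with probability at least $2/3$ otherwise, so Lemma~\ref{lem:sim} applies again. A $\chi$-coloring algorithm is a special case.
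\end{proof}

\section{The Alice-Bob Framework Cannot Use a Much Smaller Cut}\label{sec:cut}

For a universe of size $K$, the vertex cover construction of~\cite{CKP17} has $2\log K$ cut edges. Since $k\ge4^t/(2t+1)$, ours has $4t\le\log K+O(\log\log n)$. The usual dynamic programming over a boundary (see, e.g.,~\cite{JW16}) shows that this is nearly optimal.

\begin{theorem}
Consider a two-party family of $n$-node graphs over a universe of size $K$, in which $\alpha(G_{x,y})$ determines whether $x\cap y=\emptyset$. Then $|C|\ge\log K-\log\log n-O(1)$.
\end{theorem}

\begin{proof}
Write $G=G_{x,y}$. For every set $Z$ of her endpoints of cut edges, Alice sends $\alpha(G[V_A\setminus Z])$. This takes $O(2^{|C|}\log n)$ bits. Bob computes $\alpha(G)$ as the maximum of $|I|+\alpha(G[V_A\setminus N(I)])$ over independent sets $I\subseteq V_B$, where $N(I)$ is the set of neighbors of $I$, and announces whether $x\cap y=\emptyset$. By Theorem~\ref{thm:disj}, $2^{|C|}\log n=\Omega(K)$.
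\end{proof}

\section{Discussion}

The last proof suggests why the construction can be so plain. As far as $\alpha$ is concerned, Alice's side is a table indexed by subsets of the cut, and any fixed-cut reduction must store her input in this table. Our reduction does so directly, by making the elements of the universe subsets of the cut. It would be interesting to know whether the same choice shortens the near-quadratic lower bounds of~\cite{BCDELP19} for Hamiltonian path and max-cut.

\end{document}
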